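# Minimax exponents for $R$-hop node regression in the Gaussian Latent Position Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor $n^{o(1)}$, how well the label of a vertex can be predicted from its $R$-hop neighbourhood, for every fixed $R$. The graph follows a Latent Position Model with uniform positions on the torus and a known Gaussian kernel. The bandwidth is polynomially small, the degree is polynomially large, the regression function is Hölder of order at most one, and the noise is Gaussian. As a consequence, we find the exact number of hops needed to improve on the bias bound of the Graphical Nadaraya Watson estimator by a power of $n$. A neighbourhood can contain polynomially many cycles and still allow no such improvement.

**Contents**

1. Introduction, motivation and notations
2. Concentration properties
3. Lower bound
4. Upper bound

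## 1 Introduction, motivation and notations

### 1.1 Node regression and the Graphical Nadaraya Watson estimator

In node regression we observe a graph whose $n+1$ vertices have hidden positions $X_1,\dots,X_{n+1}$. The first $n$ vertices carry labels $Y_i=f(X_i)+\epsilon_i$. The last vertex, called the root and denoted by $o$, has position $X=X_{n+1}$. We want to predict $f(X)$.

**The GNW estimators** Let $w_m(i)$ be the number of self-avoiding paths of length $m$ from $o$ to $i$. The Graphical Nadaraya Watson estimator of order $m$, introduced in [Gjo22], is

$$\hat f_{GNW,m}=\frac{\sum_{i=1}^n Y_iw_m(i)}{\sum_{i=1}^n w_m(i)},$$

with $0/0=0$. For $m=1$ it averages the labels of the neighbours of $o$. If $f$ is $\alpha$-Hölder and edges have typical length $h$, then [Gjo22, Lemma 3] bounds its bias by a multiple of $h^\alpha$. The statistician has no control over $h$. We ask whether some other use of the same neighbourhood gives a smaller error, and how much smaller.

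**Earlier work** The risk bound for $\hat f_{GNW,1}$ was sharpened in [Gjo23] and [Gjo+24] to order $h^{2\alpha}+1/D$, where $D$ is the expected degree. The second paper also estimates latent distances from the whole graph and obtains the classical nonparametric rate for certain bandwidths. That part leaves open the case of a vanishing sparsity factor.

Limits of local algorithms are known for discrete problems such as block models, see [KMS14], [EM19] and [Bar26]. These arguments replace the neighbourhood by a random tree, so they do not apply once it has many cycles. We are not aware of an earlier determination of the minimax risk of node regression as a function of the number of hops.

### 1.2 The Gaussian Latent Position Model

The positions are i.i.d. uniform on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Given the positions, the edge indicators $a(i,j)$, $i<j$, are independent Bernoulli variables with means $\lambda k(X_i-X_j)$, where

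$$k(x)=\sum_{j\in\mathbb Z^d}\exp\Big(-\frac{|x+j|^2}{2h^2}\Big).$$

Every vertex has expected degree

$$D=n\lambda\int k=(2\pi)^{d/2}n\lambda h^d .$$

The noise variables are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, independent of everything else. The function $f$ belongs to

$$\Sigma=\{f:\ |f|\le B,\ \ |f(x)-f(z)|\le L|x-z|^\alpha\},$$

where $0<\alpha\le1$ and $B,L>0$. Throughout we assume that $\lambda\le 1/2$ and

$$\lambda=n^{-\gamma+o(1)},\qquad h=n^{-\beta+o(1)},\qquad \gamma\ge0,\quad \beta>0,\quad \delta:=1-\gamma-d\beta>0. \tag{1}$$

Thus $D=n^{\delta+o(1)}$ and $nh^d=n^{\gamma+\delta+o(1)}$. We take $n$ large, so that $k\le 4/3$.

### 1.3 Notation, framework and main results

**Notation** The parameters $d,R,\alpha,\beta,\gamma,B,L,\sigma$ are fixed, and the constants $c,C>0$ may depend on them. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability smaller than every power of $n$. We write $\xi\prec y$ if, for each $\varepsilon>0$, we have $|\xi|\le n^\varepsilon y$ w.o.p. Such statements are uniform over vertices, so they survive union bounds.

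Let $S$ be a sum of independent variables with values in $[0,\eta]$. Bernstein's inequality ([Ver18] Thm 2.8.4) gives $P(|S-ES|\ge t)\le2\exp(-t^2/(2\eta ES+2\eta t/3))$. Hence

$$S-ES\prec\sqrt{\eta\, ES}+\eta,\qquad S\prec ES+\eta. \tag{2}$$

**Framework** Let $R\ge1$, and let $G_R$ be the subgraph induced by the vertices at graph distance at most $R$ from $o$. An **$R$-hop estimator** is any measurable function of $G_R$, including its vertex indices, and of the labels on $G_R$. It may depend on all parameters of the model except $f$. Examples are any function of $\hat f_{GNW,1},\dots,\hat f_{GNW,R}$, and any graph neural network with fixed weights run on $G_R$. We study

$$\mathcal R_R=\inf_{\hat f\ R\text{-hop}}\ \sup_{f\in\Sigma}E(\hat f-f(X))^2 .$$

**Main results** For $1\le r\le R$ put

$$N_r=\min\{D^r,nh^d\},\qquad m_r=\min\{D,\max\{1,\lambda D^{2R-r}\}\},$$

$$A_r=\Big(\frac{h^2}{m_r}\Big)^{\alpha},\qquad V_r=\Big(\frac{h^d}{N_r}\Big)^{\frac{2\alpha}{2\alpha+d}} .$$

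Theorems 1 and 2 show that, under (1) and for every fixed $R$,

$$\boxed{\ \mathcal R_R=n^{o(1)}\rho_R,\qquad \rho_R=\frac1{N_R}+\min_{1\le r\le R}\max\{A_r,V_r\}.\ } \tag{3}$$

The formula describes a tradeoff inside the neighbourhood. About $N_r$ vertices lie within $r$ hops of the root, and $V_r$ is the classical regression risk with that many points in a window of size $h$. Their positions relative to $X$ can be recovered from $G_R$ to precision $h/\sqrt{m_r}$, which costs $A_r$. Deeper vertices are more numerous but harder to locate.

Corollary 1 gives the smallest $R$, when one exists, at which $h^{2\alpha}$ can be beaten by a power of $n$. For every smaller $R$, the estimator $\hat f_{GNW,R}$ is minimax up to $n^{o(1)}$.

## 2 Concentration properties

In this section we collect three estimates. Lemma 1 controls degrees and edge lengths, Lemma 2 counts the vertices that can be reached near $X$, and Lemma 3 bounds the risk of $\hat f_{GNW,R}$.

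**Lemma 1** W.o.p. all degrees lie in $[D/2,2D]$, and the endpoints of every edge are at latent distance at most $h\log n$.

*Proof.* Each degree is Binomial$(n,D/n)$, so (2) applies. For $|x|\ge h\log n$ we have $k(x)\le Ce^{-(\log n)^2/2}$. A union bound over vertices and pairs concludes. □

**Lemma 2** Let $r\le R$, and let $U_1,\dots,U_r$ be fixed disjoint sets of labelled vertices, each of size of order $n$. Call $u\in U_r$ *reachable* if there is a path $o,u_1,\dots,u_r=u$ with $u_j\in U_j$. Suppose that $\tau\le1$ and that $N_r\tau^d$ is at least a positive power of $n$. Then w.o.p. at least $cN_r\tau^d$ reachable vertices lie within distance $\tau h$ of $X$.

*Proof.* Reveal the sets $U_j$ in order, starting from the root with $N_0=1$. Suppose that at least $cN_{j-1}$ vertices reached at step $j-1$ lie within $h$ of $X$. Each vertex of $U_j$ then has, independently, probability at least $c(\tau h)^d\min\{1,\lambda N_{j-1}\}$ of lying within $\tau h$ of $X$ and being adjacent to one of them. The expected number of such vertices is at least

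$$c\tau^d\min\{nh^d,DN_{j-1}\}\ge c\tau^dN_j .$$

We apply (2), with $1$ in place of $\tau$ for $j<r$. □

**Lemma 3** We have $\sup_{f\in\Sigma}E(\hat f_{GNW,R}-f(X))^2\le n^{o(1)}(h^{2\alpha}+1/N_R)$.

*Proof.* By Lemma 1, w.o.p. $(D/3)^j\le\sum_iw_j(i)\le(2D)^j$ for $j\le R$. For $j\ge1$,

$$w_{j+1}(i)=\sum_{v\ne i,o}w_j^{(i)}(v)\,a(v,i),$$

where $w_j^{(i)}\le w_j$ counts the paths that avoid $i$. Condition on the positions and on the edges not incident to $i$. Then (2) gives $w_{j+1}(i)\prec\lambda D^j+\max_vw_j(v)$. Since $w_1\le1$, it follows that

$$\frac{\max_iw_R(i)}{\sum_iw_R(i)}\prec\frac{1+\lambda D^{R-1}}{D^R}\le\frac C{N_R}.$$

Given the graph and the positions, the mean squared error is always at most $4B^2+\sigma^2$. On the event of Lemma 1 it is at most $L^2(Rh\log n)^{2\alpha}+\sigma^2\max_iw_R(i)/\sum_iw_R(i)$. Taking expectations proves the claim. □

## 3 Lower bound

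In this section we show that $\mathcal R_R\ge n^{-o(1)}\rho_R$. Lemma 4 contains two standard two-point bounds. The main step is Lemma 5: given $G_R$, the position of a deep vertex has a very smooth density, even when $G_R$ has many cycles. Lemma 6 constructs functions that cannot be told apart by evaluating them at a point with such a density. In Theorem 1 this lets us discard the labels of all deep vertices.

**Lemma 4** We have $\mathcal R_R\ge n^{-o(1)}\big(1/N_R+(h^2/D)^\alpha\big)$.

*Proof.* Fix $\varepsilon>0$. If two laws are at total variation distance $\Delta$, then every estimator and every real $y$ satisfy

$$E_1(\hat f-y)^2+E_2(\hat f+y)^2\ge2y^2(1-\Delta). \tag{4}$$

First take the constant functions $\pm y$, with $y^2=n^{-\varepsilon}/N_R$. By Lemma 1, the expected number of vertices of $G_R$ is at most $n^{o(1)}N_R$. The Kullback-Leibler divergence between the two laws of the data is therefore at most $2y^2n^{o(1)}N_R/\sigma^2=o(1)$. By (4), $\mathcal R_R\ge y^2/2$ for large $n$.

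Next take $f(x)=\frac L{2\pi}\ell^\alpha\cos(2\pi x_1/\ell)\in\Sigma$, where $1/\ell$ is an integer and $\ell$ is of order $n^{-\varepsilon}h/\sqrt D$. Give the estimator $f$ and $X_1,\dots,X_n$. All information about $X$ is then in the i.i.d. pairs $(X_i,a(o,i))$.

Compare $X=x$ with $X=x'=x+\ell e_1/2$. Since $\lambda k\le2/3$, the squared Hellinger distance between the two laws is at most

$$3n\lambda\int\big(\sqrt{k(x-z)}-\sqrt{k(x'-z)}\big)^2dz\le CD\ell^2/h^2=o(1).$$

Here we used that projecting two Gaussian laws onto the torus does not increase their Hellinger distance. As $f(x')=-f(x)$, integrating (4) over $x$ gives $\mathcal R_R\ge c\ell^{2\alpha}$. Finally, let $\varepsilon\to0$. □

The *depth* of a vertex is its graph distance from $o$. The *parent* of $v\ne o$ is the vertex of smallest index among its neighbours of smaller depth. This defines a spanning tree of $G_R$. Let $S_v$ consist of $v$ and its descendants in this tree.

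Let $\mathcal F_v$ be the $\sigma$-algebra generated by $G_R$, the positions of the vertices of $G_R$ outside $S_v$, and the differences $X_u-X_v$ for $u\in S_v$. Given $\mathcal F_v$, the only remaining freedom in $G_R$ is to translate $S_v$ rigidly.

**Lemma 5** Suppose that $\gamma>(R-1)\delta$ and $0\le r<R$. Put $T=(1+\lambda D^{2R-r-1})\log^2n$. There is an event $\mathcal G$, determined by $G_R$ and of probability $1-o(1)$, on which the following holds. For every $v$ in $G_R$ of depth greater than $r$, the conditional density $p$ of $X_v$ given $\mathcal F_v$ satisfies

$$\|\partial_j^qp\|_{L^1}\le C\,q!\,(2\sqrt T/h)^q\qquad(q\ge1,\ 1\le j\le d).$$

*Proof.* **The event.** Let $\mathcal V$ be the vertex set of $G_R$, and $\mathcal I$ the set of vertices of depth less than $R$. Let $b_v$ be the number of edges of $G_R$ with exactly one endpoint in $S_v$. We define $\mathcal G$ by

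$$|\mathcal V|\le CD^R,\qquad|\mathcal I|\le CD^{R-1},\qquad|S_v|\le CD^{R-r-1},\qquad b_v\le T$$

for all $v$ of depth greater than $r$. The first three bounds hold w.o.p. by Lemma 1.

Specifying the spanning tree forces some pairs to be edges, forces some pairs to be non-edges, and leaves the rest unconstrained. Given the tree and the positions, $b_v-1$ is therefore stochastically dominated by a Binomial$(|S_v||\mathcal V|,2\lambda)$ variable. Under the first three bounds its mean is at most $CT/\log^2n$. Bernstein's inequality gives $b_v\le T$ w.o.p.

On $\mathcal G$ we have $\lambda|S_v||\mathcal V|\le T$ and $\lambda D|S_v||\mathcal I|\le T$. The hypothesis on $\gamma$ gives $\lambda D^{R-1}\to0$. Hence $\lambda$, $\lambda|S_v|$ and $|\mathcal I|D/n$ all tend to zero.

**The conditional density.** Specifying $G_R$ fixes all pairs inside $\mathcal V$ and forbids edges between $\mathcal I$ and the other vertices. We integrate out those other vertices. Given $G_R$, the density of $(X_u)_{u\in\mathcal V}$ is then proportional to

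$$\prod_{uw\text{ edge}}k(X_u-X_w)\prod_{uw\text{ non-edge}}\big(1-\lambda k(X_u-X_w)\big)\cdot H^{\,n+1-|\mathcal V|}, \tag{5}$$

where the pairs range over $\mathcal V$ and

$$H=\int\prod_{u\in\mathcal I}\big(1-\lambda k(X_u-y)\big)dy .$$

Thus $p(x)$ is proportional to (5) with $S_v$ translated so that $X_v=x$. In the two products, only pairs with exactly one endpoint in $S_v$ depend on $x$. Every factor extends to an entire function.

**A bound at complex points.** Fix a real $x$ and consider $x+\zeta e_j$ for complex $|\zeta|\le h$. Taking absolute values in the series for $k$ gives

$$|k(z+ite_j)|\le k(z)\,e^{t^2/2h^2}\qquad(z,t\text{ real}). \tag{6}$$

In particular $|k|\le3$ at the points considered. The logarithms of the non-edge factors that depend on $x$ therefore have total modulus at most $6\lambda|S_v||\mathcal V|\le6T$.

To treat $H$, write its integrand as $(1-Q_1(y-x))(1-Q_2(y))$. The first factor is the product over $\mathcal I\cap S_v$ and the second is the product over $\mathcal I\setminus S_v$. By translation invariance,

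$$H(x)=H_0+\int Q_1(y-x)Q_2(y)\,dy,\qquad H_0=1-\int Q_1-\int Q_2 .$$

At real points $Q_1,Q_2\ge0$, and $\int Q_1+\int Q_2\le|\mathcal I|D/n=o(1)$. At our complex points $|Q_1|\le(1+3\lambda)^{|S_v|}-1\le6\lambda|S_v|$. Hence

$$|H/H_0-1|\le C\lambda|S_v||\mathcal I|D/n=o(1),\qquad n\,|\log(H/H_0)|\le CT .$$

Up to a constant factor, $p(x+\zeta e_j)$ is thus the product of $b_v$ edge factors and of $e^{\Lambda(\zeta)}$. Here $\Lambda$ is holomorphic, real for real $\zeta$, and bounded by $CT$ for $|\zeta|\le h$. Its Taylor coefficient of order $l$ is real and has modulus at most $CT/h^l$.

At $\zeta=it$ the linear term is purely imaginary. So $\operatorname{Re}\Lambda(it)-\Lambda(0)\le CTt^2/h^2$ for $|t|\le h/2$. Applying (6) to the edge factors, we obtain

$$|p(x+ite_j)|\le p(x)\exp(CTt^2/h^2)\qquad(x\text{ real},\ |t|\le h/2).$$

**Conclusion.** Cauchy's formula on a circle of radius $\omega=h/(2\sqrt T)$ now gives

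$$|\partial_j^qp(x)|\le\frac{C\,q!}{\omega^q}\int_0^{2\pi}p(x+\omega\cos\theta\,e_j)\,\frac{d\theta}{2\pi}.$$

Integrating over $x$ proves the lemma. □

We now construct the functions. Let $q\ge1$ and let $1/\ell$ be a multiple of $2^q$. Divide $\mathbb T^d$ into cubes of side $\ell$. Group these into *blocks* of $2^q$ consecutive cubes along the first axis, numbered $0,\dots,2^q-1$ within each block.

Let $t_i=\pm1$ according to the parity of the sum of the binary digits of $i$. Prouhet's identity (see [AS99]) states that $\sum_{i<2^q}t_iP(i)=0$ for every polynomial $P$ of degree less than $q$. Given a sign $s_K$ for each block $K$, set

$$f_s(x)=s_K\,t_i\,L\ell^{\alpha-1}\operatorname{dist}(x,\partial K_i)\qquad\text{for $x$ in the $i$-th cube $K_i$ of $K$.}$$

This function is $L\ell^{\alpha-1}$-Lipschitz and bounded by $L\ell^\alpha/2$, so it belongs to $\Sigma$ for small $\ell$. Its absolute value does not depend on $s$ and is $\ell$-periodic in each coordinate. Moreover $\int f_s^2=c\ell^{2\alpha}$.

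**Lemma 6** There is a law $\mu$ on $\mathbb R$, not depending on $s$, with the following property. If $Z$ has a smooth density $p$ on $\mathbb T^d$, then the law of $f_s(Z)$ is within total variation distance $C_q\ell^q\max_j\|\partial_j^qp\|_{L^1}$ of $\mu$.

*Proof.* Let $\mu$ be the law of $|f_s|$ at a uniform point, multiplied by an independent fair sign. For measurable $\chi$ with $|\chi|\le1$, write

$$\chi(f_s)=g_++g_-,\qquad g_\pm=\tfrac12\big(\chi(f_s)\pm\chi(-f_s)\big).$$

The function $g_+$ is $\ell$-periodic in each coordinate and has mean $\int\chi\,d\mu$. Averaging over one coordinate at a time, we write $g_+-\int\chi\,d\mu=\sum_{j=1}^dg_j$. Here $|g_j|\le2$, and $g_j$ is $\ell$-periodic with mean zero in $x_j$. Taking mean-zero primitives $q$ times shows that $g_j=\partial_j^q\tilde g_j$, with $\tilde g_j$ periodic and $|\tilde g_j|\le2\ell^q$.

On the cube $K_i$, the function $g_-$ equals $s_Kt_i$ times a translate of one fixed function. By Prouhet's identity, its moments in $x_1$ of order less than $q$ vanish on every line crossing a block parallel to the first axis. Its $q$-fold primitive in $x_1$, started at the left end of the block, thus vanishes at both ends together with its first $q-1$ derivatives. These primitives join into a periodic function $\tilde g$ with $g_-=\partial_1^q\tilde g$ and $|\tilde g|\le(2^q\ell)^q$.

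We integrate each of the $d+1$ terms against $p$, and integrate by parts $q$ times. □

**Theorem 1 (Lower bound for all $R$-hop estimators)** Under (1), for every fixed $R\ge1$, we have $\mathcal R_R\ge n^{-o(1)}\rho_R$.

*Proof.* Put $V_0=A_{R+1}=\infty$. We will show that

$$\mathcal R_R\ge n^{-o(1)}\min\{A_{r+1},V_r\}\qquad\text{for each }0\le r\le R. \tag{7}$$

This suffices. Indeed, let $W=\min_{1\le r\le R}\max\{A_r,V_r\}$, and take the largest $r\in\{0,\dots,R\}$ with $V_r\ge W$. Then also $A_{r+1}\ge W$, so (7) gives $\mathcal R_R\ge n^{-o(1)}W$. Lemma 4 supplies the term $1/N_R$.

If $r<R$ and $\gamma\le(2R-r-2)\delta$, then $m_{r+1}=Dn^{o(1)}$ and (7) follows from Lemma 4. We may therefore assume that either $r=R$, or $r<R$ and $\gamma>(2R-r-2)\delta\ge(R-1)\delta$. In the latter case Lemma 5 applies, with $T\le2m_{r+1}\log^2n$.

Fix $\varepsilon>0$ and $q=\lceil3/\varepsilon\rceil$. Let $\ell$ be the largest admissible side length not exceeding $n^{-\varepsilon}\min\{A_{r+1},V_r\}^{1/2\alpha}$. Then

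$$\ell\le\frac{n^{-\varepsilon}h}{\sqrt{m_{r+1}}}\ \text{ if }r<R,\qquad\ell^{2\alpha+d}\le\frac{n^{-\varepsilon}h^d}{N_r}\ \text{ if }r\ge1. \tag{8}$$

We take $f=f_s$ with independent fair signs $s_K$. Truncating the estimator, we may assume that its squared error is at most $L^2\ell^{2\alpha}$.

**Discarding the deep labels.** This step is empty if $r=R$. Fix $s$ and a value of $G_R$ in $\mathcal G$. List the vertices of depth greater than $r$ as $v_1,v_2,\dots$, by nondecreasing depth. By Lemmas 5 and 6 and (8), the law of $f_s(X_{v_i})$ given $\mathcal F_{v_i}$ is within $C_q(n^{-\varepsilon}\log n)^q\le n^{-2}$ of $\mu$.

The set $S_{v_i}$ contains no vertex of depth at most $r$, and none of $v_1,\dots,v_{i-1}$. The positions of all these vertices are thus $\mathcal F_{v_i}$-measurable. We can therefore couple the values $f_s(X_{v_i})$, one after another, with i.i.d. variables of law $\mu$. These are independent of $G_R$ and of the positions at depth at most $r$, including $X$.

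The coupling fails with probability at most $P(\mathcal G^c)+1/n=o(1)$, uniformly in $s$. Replacing the deep values by these variables changes the risk by $o(\ell^{2\alpha})$. Afterwards the deep labels carry no information.

**The remaining labels.** In the modified experiment, reveal all positions at depth at most $r$. Reveal also all signs except that of the block $K$ containing $X$. Let $N$ be the number of vertices of depth between $1$ and $r$ lying in $K$.

The conditional mutual information between $s_K$ and the labels is at most $NL^2\ell^{2\alpha}/2\sigma^2$. By Pinsker's inequality, the conditional expectation of $E(s_K\mid\text{data})^2$ is at most twice this. The Bayes risk is therefore at least

$$E\big[f_s(X)^2\,(1-NL^2\ell^{2\alpha}/\sigma^2)\big]. \tag{9}$$

For $r=0$ we have $N=0$. Let $r\ge1$. Given $X$, the expected number of paths of length $j$ from $o$ that end in $K$ is at most $CD^jh^{-d}|K|$. The expected number of all labelled vertices in $K$ is $n|K|$. Hence $E(N\mid X)\le C_q\ell^dN_r/h^d$.

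By (8), the expression (9) equals $(1-o(1))\int f_s^2$. Thus $\mathcal R_R\ge c\ell^{2\alpha}$ for large $n$, and letting $\varepsilon\to0$ gives (7). □

**Remarks**

**Remark 1 (Origin of the method)** The last step is the usual hypercube argument [Tsy08]. That a Gaussian error in the covariate hides rapid oscillations of $f$ is known from errors-in-variables regression [FT93]. Here the errors are dependent and are produced by the graph. It matters in Lemma 5 that the whole subtree moves. An interior vertex moved alone is held in place by about $D$ edges, whereas its subtree may be held by far fewer.

## 4 Upper bound

In this section we construct an estimator that matches Theorem 1. By Lemma 3, a new estimator is needed only if some $r\in\{1,\dots,R\}$ satisfies

$$(2R-r)\delta>\gamma\qquad\text{and}\qquad\min\{r\delta,\gamma+\delta\}>2\alpha\beta. \tag{10}$$

The first inequality says that $A_r/h^{2\alpha}=m_r^{-\alpha}$ is polynomially small. The second says the same of $V_r/h^{2\alpha}=(h^{2\alpha}N_r)^{-2\alpha/(2\alpha+d)}$. We fix such an $r$ and write $m=m_r$.

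The idea is to locate vertices by counting paths that start at neighbours of the root. Short paths from a single starting point may be too rare. We therefore use long paths, and keep them inside $G_R$ by making them return regularly to a neighbour of $o$.

Estimating latent distances from connections between distant neighbourhoods, and then averaging, follows [AS15] and [Bor+17]. Clusters of vertices serve as landmarks in [HJM24], and the restriction to disjoint layers is in the spirit of colour coding [AYZ95].

### 4.1 The path statistics

Choose an integer $t\ge1$ with $t((2R-1)\delta-\gamma)>\delta$, and put

$$J=t(2R-1)+2R-r-1 .$$

Call the indices $2R-1,\,2(2R-1),\dots,t(2R-1)$ and $J+1$ *marked*. Fix disjoint sets $W_0,\dots,W_{J+1},U_1,\dots,U_r$ of labelled vertices, each of size $n'=\lfloor n/(J+r+2)\rfloor$, and let $D'=Dn'/n$. An *anchor* is a neighbour of $o$ in $W_0$. Reachable vertices are defined as in Lemma 2.

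For $z\in W_0$, let $\pi_0$ be the indicator of $z$. For $1\le j\le J+1$ and $v\in W_j$ put

$$\pi_j(v)=\frac{\theta_j(v)}{D'}\sum_{w\in W_{j-1}}\pi_{j-1}(w)\,a(w,v),\qquad\theta_j(v)=\begin{cases}a(o,v)/\lambda&\text{if $j$ is marked,}\\1&\text{otherwise.}\end{cases}$$

For $u\in U_r$ define

$$\hat\Phi_z(u)=\frac1\lambda\sum_{v\in W_J}\pi_J(v)\,a(v,u),\qquad\hat\Psi_z=\sum_{v\in W_{J+1}}\pi_{J+1}(v).$$

If $z$ is an anchor and $u$ is reachable, both statistics can be computed from $G_R$. To see this, expand them as sums over paths and cut each path at the marked indices. Every piece either joins two neighbours of $o$ by at most $2R-1$ edges, or joins a neighbour of $o$ to $u$ by $2R-r$ edges. In both cases it lies on a closed walk through $o$ of length at most $2R+1$. All its vertices thus have depth at most $R$.

The corresponding integral operators are

$$T_j\chi(x)=\frac{\int k(x-y)\,\kappa_j(y)\chi(y)\,dy}{\int k},$$

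where $\kappa_j(y)=k(y-X)$ if $j$ is marked and $\kappa_j=1$ otherwise. We set

$$\Phi(x,x')=\big(T_1\cdots T_J\,k(\cdot-x')\big)(x),\qquad\Psi(x)=(T_1\cdots T_{J+1}1)(x).$$

**Lemma 7** We have $\hat\Phi_z(u)-\Phi(X_z,X_u)\prec m^{-1/2}$ and $\hat\Psi_z-\Psi(X_z)\prec m^{-1/2}$.

*Proof.* Let $\eta_0=1$. Put $\eta_j=(\lambda+\eta_{j-1})/D$ for unmarked $j$, and $\eta_j=(\lambda+\eta_{j-1})/(\lambda D)$ for marked $j$.

After $i$ unmarked steps, a value $\eta$ becomes at most $C(\lambda/D+\eta D^{-i})$. A full round of $2R-1$ steps therefore turns it into at most $C(1/D+\eta/(\lambda D^{2R-1}))$. By the choice of $t$, we get $\eta_{t(2R-1)}\le C/D$. It follows that

$$\eta_j\le\frac Cm\quad(1\le j\le J+1),\qquad\eta_J\le C\Big(\frac\lambda D+\frac1{D^{2R-r}}\Big)\le\frac{C\lambda}m. \tag{11}$$

Condition on $X,X_z,X_u$, and write $\mu_j(\chi)=\sum_{v\in W_j}\pi_j(v)\chi(X_v)$. We claim that, for $j\ge1$ and each fixed function $0\le\chi\le C$,

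$$\max_v\pi_j(v)\prec\eta_j,\qquad\mu_j(\chi)-\mu_{j-1}(T_j\chi)\prec m^{-1/2},\qquad\mu_j(1)\prec1. \tag{12}$$

The first and third bounds hold for $j=0$. We proceed by induction, revealing the layers in order. Given the earlier layers, the pairs $(X_v,\pi_j(v))$, $v\in W_j$, are i.i.d., and $\mu_j(\chi)$ has mean $\mu_{j-1}(T_j\chi)$.

Given also $X_v$, the sum $\sum_w\pi_{j-1}(w)a(w,v)$ has independent terms bounded by $\max\pi_{j-1}$. Its mean is at most $2\lambda\mu_{j-1}(1)$. By (2) it is $\prec\lambda+\eta_{j-1}$, which is the first bound in (12).

Now truncate each $\pi_j(v)$ at $n^\varepsilon\eta_j$. W.o.p. this leaves $\mu_j(\chi)$ unchanged. Since $\pi_j\le n^C$ always, w.o.p. it also changes the conditional mean by less than every power of $n$. Applying (2) and (11) to the truncated sum gives the second bound. The third follows by taking $\chi=1$, because $T_j1\le2$.

Finally, given the layers, $\hat\Phi_z(u)$ is a sum of independent terms bounded by $\max\pi_J/\lambda\prec1/m$. Its mean is $\mu_J(k(\cdot-X_u))\prec1$, and by (2) its deviation from this mean is $\prec m^{-1/2}$. We add the second bound of (12) over $j\le J$, with $\chi=T_{j+1}\cdots T_Jk(\cdot-X_u)$. The sum telescopes and gives the first assertion. The functions $\chi=T_{j+1}\cdots T_{J+1}1$, for $j\le J+1$, give the second. □

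### 4.2 Locating the vertices and averaging

For $v$ in $G_R$ write $X_v=X+hZ_v$, using the shortest representative. By Lemma 1, w.o.p. $|Z_v|\le R\log n$.

**Lemma 8** There is a score $\hat s(u)$, computed from $G_R$, and there are constants $c_1,C_1>0$, with the following property. For every $\varepsilon>0$, w.o.p. all reachable $u$ satisfy

$$c_1\min\{1,|Z_u|\}-n^\varepsilon m^{-1/2}\le\hat s(u)\le C_1|Z_u|+n^\varepsilon m^{-1/2}.$$

*Proof.* Let $|x|,|y|\le R\log n$. The quantities $\Phi(X+hy,X+hx)$ and $\Psi(X+hy)$ are integrals over chains with $J+1$ links. Chains having a link longer than $1/(10(J+1))$ contribute $O(e^{-c/h^2})$. All other chains stay within $1/4$ of $X$, where $k$ differs from the Euclidean Gaussian by $O(e^{-c/h^2})$. Up to such an error, the two quantities are therefore Gaussian integrals on $\mathbb R^d$, equal to

$$\phi(y,x)=p_0\exp(-p_1|y|^2+p_2\,y\cdot x-p_3|x|^2),$$

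$$\psi(y)=(2\pi)^{-d/2}\int\phi(y,x)e^{-|x|^2/2}dx=q_0e^{-q_1|y|^2}.$$

The coefficients do not depend on $n$.

At least one index $j\le J$ is marked, so the quadratic form of the whole chain is positive definite. It stays so when the inner variables are integrated out. Hence $p_1,p_3>0$ and $p_2^2<4p_1p_3$.

We also have $p_2>0$. Indeed, for $b,b'>0$, integrating $\exp(b\,y\cdot w+w\cdot x-b'|w|^2)$ over $w$ gives $y\cdot x$ the positive coefficient $b/2b'$, and we repeat this along the chain.

It follows that $q_1=p_1-p_2^2/(4p_3+2)$ lies in $(0,p_1)$. So $\phi(y,0)=\Gamma(\psi(y))$, where

$$\Gamma(\xi)=p_0\min\{1,\xi/q_0\}^{p_1/q_1}$$

is Lipschitz on $[0,\infty)$. We define

$$\hat s(u)=\max_{z\text{ anchor}}|\hat\Phi_z(u)-\Gamma(\hat\Psi_z)|,$$

with $\hat s=0$ if there is no anchor. By Lemma 7, $\hat s(u)-s(Z_u)\prec m^{-1/2}$, where

$$s(x)=\max_{z\text{ anchor}}|\phi(Z_z,x)-\phi(Z_z,0)| .$$

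The gradient of $\phi$ is bounded, so $s(x)\le C_1|x|$.

For the reverse inequality, consider the $2d$ balls of radius $1/(2\sqrt d)$ centred at the points $\pm e_i$. The number of anchors with $Z_z$ in a given ball is binomial with mean at least $cD$. W.o.p. every ball therefore contains one. Then for each $x$ some anchor satisfies $|Z_z|\le2$ and $Z_z\cdot x\le-|x|/(2\sqrt d)$. For this anchor,

$$\phi(Z_z,0)-\phi(Z_z,x)\ge p_0e^{-4p_1}\big(1-e^{-p_2|x|/(2\sqrt d)}\big)\ge c_1\min\{1,|x|\}.\qquad\square$$

**Theorem 2 (Matching upper bound)** Under (1), for every fixed $R\ge1$, we have $\mathcal R_R\le n^{o(1)}\rho_R$.

*Proof.* If no $r$ satisfies (10), then $\rho_R\ge n^{-o(1)}(h^{2\alpha}+1/N_R)$ and Lemma 3 applies. Otherwise, for large $n$, the minimum in (3) is attained at an $r$ satisfying (10). It is thus enough to prove $\mathcal R_R\le n^{o(1)}\max\{A_r,V_r\}$ for each such $r$.

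Let

$$\tau=n^{2\varepsilon}\max\{m^{-1/2},(h^{2\alpha}N_r)^{-1/(2\alpha+d)}\}.$$

By (10), $\tau\to0$ if $\varepsilon>0$ is small enough. Also $N_r\tau^d\ge(\tau h)^{-2\alpha}$, which is polynomially large. Define $\hat f$ as the average of $Y_u$ over the reachable $u$ with $\hat s(u)\le2C_1\tau$, and as $0$ if there are none. This is an $R$-hop estimator.

By Lemma 8, w.o.p. every selected vertex has $|Z_u|\le C\tau$, and every reachable vertex with $|Z_u|\le\tau$ is selected. By Lemma 2, w.o.p. at least $cN_r\tau^d$ vertices are selected. The selection does not use the labels. On these events, the mean squared error given the graph and the positions is therefore at most

$$C(\tau h)^{2\alpha}+\frac{C\sigma^2}{N_r\tau^d}\le C(\tau h)^{2\alpha}=Cn^{4\alpha\varepsilon}\max\{A_r,V_r\}.$$

Elsewhere it is at most $4B^2+\sigma^2$. We take expectations and let $\varepsilon\to0$. □

**Corollary 1 (Number of hops needed)** Assume (1). If $\gamma+\delta\le2\alpha\beta$, put $R_*=\infty$. Otherwise put

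$$r_0=\Big\lfloor\frac{2\alpha\beta}\delta\Big\rfloor+1,\qquad R_*=\max\Big\{r_0,\ \Big\lfloor\frac{r_0+\gamma/\delta}2\Big\rfloor+1\Big\}.$$

- If $R<R_*$, then $\mathcal R_R=n^{o(1)}(h^{2\alpha}+1/N_R)$, and $\hat f_{GNW,R}$ attains this rate.
- If $R\ge R_*$, then $\mathcal R_R\le n^{-c}h^{2\alpha}$ for some $c>0$ and all large $n$.

*Proof.* The second inequality in (10) holds exactly when $\gamma+\delta>2\alpha\beta$ and $r\ge r_0$. Among such $r$, the first inequality is weakest at $r_0$. So some $r\le R$ satisfies (10) if and only if $R\ge R_*$.

If there is no such $r$, we use Theorem 1 and Lemma 3. If there is one, then $A_r$, $V_r$ and $1/N_R\le1/N_r$ are all polynomially smaller than $h^{2\alpha}$, and we use Theorem 2. □

**Remarks**

**Remark 2 (Cycles are not enough)** Suppose that $(R-1)\delta<\gamma<2R\delta$. Then w.o.p. the number of independent cycles of $G_R$ is of order $M=\lambda D^{2R}$. The upper bound is the binomial estimate in the proof of Lemma 5. For the lower bound, apply Lemma 2 with $r=R$ and $\tau=1$, and then reveal the edges among the reachable vertices.

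As an example, take $d=\alpha=1$, $h=n^{-2/9}$ and $\lambda=n^{-2/3}$, so that $\delta=1/9$. Formula (3) gives $\mathcal R_R=n^{-e+o(1)}$ with the following exponents.

| $R$ | 1 | 2 | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|---|---|
| $e$ | $1/9$ | $2/9$ | $3/9$ | $4/9$ | $4/9$ | $14/27$ | $5/9$ |

The graph $G_5$ has about $n^{4/9}$ independent cycles. Nevertheless, no estimator based on it beats $h^{2}=n^{-4/9}$ by a power of $n$.

**Remark 3 (Hidden positions cost two dimensions)** For each $r$, either $m_r=1$ or $m_rN_r\le M=\lambda D^{2R}$. In the second case $A_r^2V_r^{2\alpha+d}\ge(h^{d+2}/M)^{2\alpha}$. Theorem 1 therefore gives

$$\mathcal R_R\ge n^{-o(1)}\min\Big\{h^{2\alpha},\ \Big(\frac{h^{d+2}}M\Big)^{\frac{2\alpha}{2\alpha+d+2}}\Big\}.$$

The last expression is the classical rate for $M$ observations in a window of size $h$ in dimension $d+2$. By Theorem 2 it is attained whenever some $r$ has $A_r=V_r$ and $m_rN_r=M$, up to factors $n^{o(1)}$.

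**Remark 4 (One hop and many hops)** For $R=1$, formula (3) reads, up to constants,

$$\rho_1=\frac1D+\Big(\frac{h^2}{1+\lambda D}\Big)^\alpha+(n\lambda)^{-\frac{2\alpha}{2\alpha+d}}.$$

Once $(R-1)\delta\ge\gamma$, the exponent no longer depends on $R$. The rate is then $1/(nh^d)+(h^2/D)^\alpha+n^{-2\alpha/(2\alpha+d)}$.

**Remark 5 (Scope)** Theorem 1 also bounds the minimax risk of $R$-hop estimators over any family of kernels and densities that contains our model. Theorem 2 uses the Gaussian kernel, the uniform density and knowledge of the parameters. We do not determine the factor $n^{o(1)}$, and we do not treat subpolynomial degrees.
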